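\documentclass[conference,letterpaper]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{tikz}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Short Proof of the Optimal Transmission and Computing Schedule for Status Update with a Long Deadline}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Age of information (AoI) measures how old the newest status known at a destination is. With mobile edge computing (MEC), an update reduces the AoI only after it has been both transmitted and computed. For a fixed sequence of packets with deterministic transmission and computing times, Gong, Kuang and Chen gave a closed-form schedule that minimizes the average AoI when the deadline is at least an explicit threshold. In this paper, we give a short and self-contained proof of their result, with the same threshold. Firstly, completing one square on each interval between deliveries gives a lower bound for all feasible schedules, whether or not packets wait at the server. Secondly, substitution shows that the closed-form schedule is feasible exactly when the deadline reaches the threshold, and that it then attains the bound. Under the same condition, the argument shows that the optimum is unique and that it also minimizes the time average of every non-decreasing function of the AoI.
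\end{abstract}

\section{Introduction}
Monitoring and control applications act on the newest status they have received, and age of information (AoI)~\cite{kaul} quantifies how stale this status is. In a system with mobile edge computing (MEC), a packet first crosses a channel and is then processed by an edge server. The two stages work in parallel, so a packet may arrive while the server is busy and grow old in its buffer.

The offline scheduling of such a system was studied by Gong, Kuang and Chen~\cite{gong}, and online policies for random service times were considered later in~\cite{zhu}. The main result of~\cite{gong} is that, once the deadline reaches an explicit threshold, it is optimal to compute each packet on arrival and to make all the peaks of the AoI equal. The derivation first removes the waiting in the buffer, by means of a monotonicity lemma, a structural corollary and an exchange lemma. It then changes variables and projects the origin onto a hyperplane. The exchange lemma assumes an inequality that involves the unknown optimal solution~\cite[Eq.~(13)]{gong}. This inequality is not derived from the threshold there, and the absence of waiting is inferred from the deadline being large.

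Equal peaks also arise in other models. Arafa and Ulukus~\cite{arafa} removed the waiting at a half-duplex relay by monotonicity, and analyzed the remaining quadratic program through its Karush--Kuhn--Tucker conditions. Two lines of work are closest to our method. Ramirez, Erkip and Poor~\cite{ramirez} obtained the same common peak level over a finite horizon, for polynomial penalties and delays that do not depend on the policy. They argued by shifting pieces of the age curve and comparing them with that level. Subtracting a constant from the age penalty and treating each interval between deliveries separately is a device from the long-run sampling problems of Sun \emph{et al.}~\cite{sun} and Sun and Cyr~\cite{cyr}. We borrow this device, but invoke no result of these papers.

In this paper, we prove the main result of~\cite{gong} without first removing the waiting. The point is that waiting only adds a non-negative term to the area under the AoI curve between two given deliveries. A single identity therefore bounds all feasible policies at once, and it remains to check that the closed-form policy meets the bound. No derivative, exchange argument or auxiliary optimization problem is needed. Our optimality results concern deadlines at or above the threshold, and an example shows that waiting can be beneficial below it.

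\section{System Model}
We use the model of~\cite{gong}. There are $N\ge1$ packets, which pass in a fixed order through a channel and an edge server, each serving one packet at a time. Packet $k$ has transmission time $T_k>0$ and computing time $C_k>0$. A policy chooses the instant $t_k$ at which the packet is generated and sent, and the instant $c_k$ at which its computing starts. The packet is delivered at $d_k=c_k+C_k$. The deadline is $T$ and the initial age is $\Delta_0\ge0$. Denote
\begin{align}
S_0=\Delta_0,\qquad S_k=T_k+C_k,\quad 1\le k\le N,\nonumber
\end{align}
and set $t_0=-\Delta_0$, $d_0=0$ and $d_{N+1}=T$. The AoI is
\begin{align}
\Delta(t)=t-t_k,\quad d_k\le t<d_{k+1},\quad 0\le k\le N. \label{eq:age}
\end{align}
Minimizing its average over $[0,T]$ is the problem
\begin{subequations}\label{eq:prob}
\begin{align}
\min_{\{t_k,c_k\}}\quad &\Delta_T=\int_0^T\Delta(t)\,\mathrm dt\\
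\mathrm{s.t.}\quad &t_1\ge0, \label{eq:start}\\
&t_k-t_{k-1}\ge T_{k-1},\quad 2\le k\le N, \label{eq:channel}\\
&d_k-d_{k-1}\ge C_k,\quad 2\le k\le N, \label{eq:server}\\
&d_k-t_k\ge S_k,\quad 1\le k\le N, \label{eq:causal}\\
&d_N\le T. \label{eq:end}
\end{align}
\end{subequations}
This is~\cite[Eq.~(5)]{gong} with $c_k$ written as $d_k-C_k$. The constraints imply $t_0\le\cdots\le t_N$ and $d_0\le\cdots\le d_{N+1}$. Following~\cite{gong}, a policy with $c_k=t_k+T_k$ for all $k$ is called a \emph{no-wait computing} policy.

For completeness, we record the two feasibility results of~\cite{gong}. The next section does not depend on them.

\begin{proposition}\label{prop:feas}
If the problem \eqref{eq:prob} is feasible, then $T\ge\sum_{i=1}^kT_i+\sum_{j=k}^NC_j$ for $1\le k\le N$. A feasible no-wait computing policy exists if and only if
\begin{align}
T\ge T_1+\sum_{k=2}^{N}\max\{C_{k-1},T_k\}+C_N. \label{eq:nowait}
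\end{align}
\end{proposition}
\begin{proof}
Packets $1,\dots,k$ are transmitted within $[0,c_k]$ and packets $k,\dots,N$ are computed within $[c_k,T]$, which gives the first claim. Without waiting, the constraints read $c_1\ge T_1$, $c_k-c_{k-1}\ge\max\{C_{k-1},T_k\}$ for $2\le k\le N$, and $T-c_N\ge C_N$. The left-hand sides can be any $N+1$ numbers with sum $T$, which gives the second claim.
\end{proof}

\section{Optimal Transmission and Computing Policy}
In this section, we measure the AoI from the level
\begin{align}
\lambda=\frac{1}{N+1}\Big(T+\sum_{k=0}^NS_k\Big), \label{eq:level}
\end{align}
which is written $B/(N+1)$ in~\cite{gong}. For $0\le k\le N$, denote
\begin{align}
\ell_k=d_{k+1}-d_k,\qquad w_k=d_k-t_k-S_k.\nonumber
\end{align}
Thus $\ell_k$ is the length of the $k$-th interval in \eqref{eq:age}, and $w_k$ is the time that packet $k$ spends in the buffer, with $w_0=0$. Both are non-negative for a feasible policy.

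\begin{lemma}\label{lem:bound}
Every feasible policy satisfies
\begin{align}
\Delta_T\ge\lambda T-\frac12\sum_{k=0}^N(\lambda-S_k)^2, \label{eq:bound}
\end{align}
with equality if and only if $\ell_k=\lambda-S_k$ and $w_k\ell_k=0$ for all $0\le k\le N$.
\end{lemma}
\begin{proof}
On the $k$-th interval, the AoI starts from $S_k+w_k$ and grows with slope one. Hence
\begin{align}
&\int_{d_k}^{d_{k+1}}(\Delta(t)-\lambda)\,\mathrm dt=\int_0^{\ell_k}(S_k+w_k+s-\lambda)\,\mathrm ds\nonumber\\
&\quad=-\frac12(\lambda-S_k)^2+\frac12(\ell_k+S_k-\lambda)^2+w_k\ell_k. \label{eq:identity}
\end{align}
The last two terms are non-negative. Summing over $k$ proves both claims.
\end{proof}

The lemma is illustrated in Fig.~\ref{fig:tooth}. When $\lambda\ge S_k$, the $k$-th interval can save, relative to the level $\lambda$, at most the area of a right triangle with legs $\lambda-S_k$. The following proposition, which is the main result, determines when all these savings can be obtained together. As in~\cite{gong}, denote
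\begin{align}
A_1&=\Delta_0+T_1+C_1,\qquad A_{N+1}=T_N+C_N,\nonumber\\
A_k&=T_{k-1}+\max\{C_{k-1},T_k\}+C_k,\quad 2\le k\le N.\nonumber
\end{align}

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=1.05,font=\footnotesize]
\fill[gray!25] (1,0.7)--(1,2.4)--(2.7,2.4)--cycle;
\draw[->] (0,0)--(4.4,0) node[right]{$t$};
\draw[->] (0,0)--(0,3.2) node[above]{$\Delta(t)$};
\draw[dashed] (0,2.4) node[left]{$\lambda$}--(4.2,2.4);
\draw[dotted] (0,0.7) node[left]{$S_k$}--(1,0.7);
\draw[dotted] (0,1.2) node[left]{$S_k+w_k$}--(1,1.2);
\draw[dotted] (1,0) node[below]{$d_k$}--(1,1.2);
\draw[dotted] (2.8,0) node[below]{$d_{k+1}$}--(2.8,1);
\draw[thick] (0.3,1.9)--(1,2.6)--(1,1.2)--(2.8,3)--(2.8,1)--(3.9,2.1);
\end{tikzpicture}
\caption{Between two deliveries, the region above the AoI curve and below the level $\lambda$ lies in the shaded triangle, whose area does not depend on the policy.}
\label{fig:tooth}
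\end{figure}

\begin{proposition}\label{prop:main}
The policy
\begin{align}
t_k^*=k\lambda-\sum_{i=0}^kS_i,\quad c_k^*=t_k^*+T_k,\quad 1\le k\le N, \label{eq:policy}
\end{align}
is feasible if and only if
\begin{align}
T\ge(N+1)\max_{1\le k\le N+1}A_k-\sum_{k=1}^N(T_k+C_k)-\Delta_0. \label{eq:threshold}
\end{align}
In this case, it is the unique optimal solution of the problem \eqref{eq:prob}, and the minimum is the right-hand side of \eqref{eq:bound}.
\end{proposition}
\begin{proof}
For $0\le k\le N$, the policy \eqref{eq:policy} has
\begin{align}
d_k^*=t_k^*+S_k,\qquad d_{k+1}^*=t_k^*+\lambda, \label{eq:peaks}
\end{align}
where the second equality for $k=N$ is \eqref{eq:level}. Hence $w_k^*=0$ and $\ell_k^*=\lambda-S_k$. In particular, \eqref{eq:causal} holds. The constraints \eqref{eq:start}, \eqref{eq:channel}, \eqref{eq:server} and \eqref{eq:end} say that $\lambda$ is at least
\begin{align}
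S_0+S_1,\quad T_{k-1}+S_k,\quad S_{k-1}+C_k,\quad S_N,\nonumber
\end{align}
respectively, where $2\le k\le N$. Together they read $\lambda\ge\max_kA_k$, which is \eqref{eq:threshold}. Under this condition, the policy attains the bound of Lemma~\ref{lem:bound} and is therefore optimal.

Any optimal policy must then attain the bound too. It has $\ell_k=\ell_k^*$, and hence $d_k=d_k^*$, for all $k$. If $t_{k-1}=t_{k-1}^*$, as is true for $k=1$, then $t_k\ge t_{k-1}$ gives
\begin{align}
0\le w_k=t_k^*-t_k\le t_k^*-t_{k-1}^*=\lambda-S_k=\ell_k.\nonumber
\end{align}
Thus $w_k\ell_k=0$ forces $w_k=0$, i.e., $t_k=t_k^*$. Uniqueness follows by induction.
\end{proof}

The policy \eqref{eq:policy} is the one in~\cite[Eqs.~(27)--(28)]{gong}, and \eqref{eq:threshold} is the threshold in~\cite[Eq.~(25)]{gong}. By \eqref{eq:peaks}, no packet waits, and all the peaks $x_k^*=d_k^*-t_{k-1}^*$, $1\le k\le N+1$, equal $\lambda$. In~\cite[Proposition~3]{gong}, this is first stated for the reduced problem of minimizing $\sum_kx_k^2$ subject to $x_k\ge A_k$ and $\sum_kx_k=(N+1)\lambda$. That form is immediate as well: under \eqref{eq:threshold} the point $(\lambda,\dots,\lambda)$ is feasible, and the objective equals $(N+1)\lambda^2+\sum_k(x_k-\lambda)^2$ on the feasible set.

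The comparison in Fig.~\ref{fig:tooth} does not rely on the cost being linear in the AoI, which gives the following extension.

\begin{corollary}
If \eqref{eq:threshold} holds, then for every non-decreasing $p:[0,\infty)\to\mathbb R$, the policy \eqref{eq:policy} minimizes $\int_0^Tp(\Delta(t))\,\mathrm dt$ subject to \eqref{eq:start}--\eqref{eq:end}.
\end{corollary}
\begin{proof}
We have $\lambda-S_k=\ell_k^*\ge0$. The function $g_k(s)=p(S_k+s)-p(\lambda)$ is non-positive on $[0,\ell_k^*]$ and non-negative afterwards. As $w_k\ge0$, every feasible policy satisfies
\begin{align}
\int_{d_k}^{d_{k+1}}\big(p(\Delta(t))-p(\lambda)\big)\,\mathrm dt&\ge\int_0^{\ell_k}g_k(s)\,\mathrm ds\nonumber\\
&\ge\int_0^{\ell_k^*}g_k(s)\,\mathrm ds.\nonumber
\end{align}
Both steps are equalities for the policy \eqref{eq:policy}. Summing over $k$ and adding $p(\lambda)T$ completes the proof.
\end{proof}

For instance, with $p$ the indicator function of $(\theta,\infty)$, the same policy minimizes the time during which the AoI exceeds $\theta$, for all $\theta$ simultaneously.

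\section{Numerical Results}
We give two examples that can be checked by hand, with times in seconds. Firstly, take the data of~\cite{gong}: $\Delta_0=1$, transmission times $(0.5,0.1,0.3,0.7,0.4)$ and computing times $(0.2,0.4,0.3,0.6,0.8)$. The largest $A_k$ is $A_5=2.1$, so \eqref{eq:threshold} reads $T\ge7.3$. At $T=7.3$ we have $\lambda=2.1$ and
\begin{align}
(t_k^*)&=(0.4,\,2.0,\,3.5,\,4.3,\,5.2),\nonumber\\
(c_k^*)&=(0.9,\,2.1,\,3.8,\,5.0,\,5.6),\nonumber
\end{align}
with $\Delta_T=10.615$. The fifth packet reaches the server just as the fourth one leaves. With any shorter deadline, \eqref{eq:policy} would violate \eqref{eq:server} for these two packets.

Secondly, take $\Delta_0=0$, transmission times $(1,3,2)$ and computing times $(4,1,1)$, for which the threshold is $12$. Let $T=8$. Then \eqref{eq:nowait} holds with equality, so the only feasible no-wait computing policy is $(t_k)=(0,2,5)$, $(c_k)=(1,5,7)$. It has $\Delta_T=12.5+5.5+10=28$. The policy $(t_k)=(0,1,4)$, $(c_k)=(1,5,6)$, under which the second packet waits, is feasible and has $\Delta_T=12.5+5.5+5.5+3.5=27$. Hence, policies with waiting cannot be discarded merely because a no-wait computing policy exists. The term $w_k\ell_k$ in \eqref{eq:identity} is what accounts for them in our proof.

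\section{Conclusion}
In this paper, we have derived the closed-form optimal policy of~\cite{gong} from one identity for the area between consecutive deliveries. The resulting lower bound holds for all feasible policies, and it is attained whenever the deadline satisfies \eqref{eq:threshold}. In this range, no-wait computing, equal peaks and uniqueness all follow from the equality case. Shorter deadlines are not settled by this argument, and neither is the question raised in~\cite{gong} of exactly when no-wait computing is optimal.

\end{document}
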